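# Prior samples instead of MAP points: sharp dimension-free error bounds for Laplace-based Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the optimality criteria of large-scale Bayesian optimal experimental design. They linearize the parameter-to-observable map either at the maximum a posteriori (MAP) point of each simulated data set or, much more cheaply, at the prior sample that generated it. We ask which choice tracks the exact Bayesian criteria. Let $\kappa^2$ be the Dirichlet energy, under the Gaussian prior, of the orthonormalized Jacobian of the data. For every map with two square-integrable derivatives, we prove that the prior-sample D-optimality criterion is within $\kappa^2/2$ of the expected information gain, and that the constant $1/2$ is sharp. We also prove that the prior-sample covariance is within $11\kappa^2$ of the exact expected posterior covariance in trace norm. These bounds hold for any parameter dimension, number of sensors, and noise level, without convexity. The MAP-based criteria satisfy no such bounds. They can prefer a sensor whose information tends to zero to a highly informative one, even when $\kappa\to0$ and the MAP point is always unique and nondegenerate.

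## 1. Introduction

Calibrating a model governed by partial differential equations requires data, and often only a few sensors can be afforded. Bayesian optimal experimental design (OED) places them to maximize the expected information gain (EIG) or to minimize the expected posterior variance. When the parameter-to-observable (PtO) map is nonlinear, neither quantity has a closed form. Large-scale methods therefore substitute functions of a Gauss–Newton Hessian.

This Hessian must be evaluated somewhere. The Laplace approximation evaluates it at the MAP point [2], which requires one optimization for each simulated data set and each design. Wu, Chen, and Ghattas [3] avoid this cost by using the prior sample that generated the data. Go and Chen [1] regard that substitution as a limitation. They make the MAP points affordable with derivative-informed neural operators (DINO) [4], and they bound the difference between the surrogate and high-fidelity MAP-based criteria.

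In this work, we ask whether computing the MAP point brings the criteria closer to the *exact* Bayesian ones. A useful answer faces three difficulties: (1) a few sensors cannot concentrate the posterior of a parameter field, so large-data asymptotics do not apply; (2) the constants must survive mesh refinement; and (3) the posterior need not be log-concave, and the MAP point need not be unique.

**Contributions.** We introduce a curvature $\kappa$ of the PtO map that can be estimated from prior samples alone. For $k$ sensors, we prove that the prior-sample D-optimality criterion $\Psi$ satisfies

$$
-\frac{\kappa^2}{2}\le \Psi-\mathrm{EIG}\le\frac k2\log\Big(1+\frac{\kappa^2}{k}\Big),
$$

and that both inequalities are sharp. We then bound the error of the prior-sample covariance in trace norm, which covers every weighted A-optimality criterion. Finally, we construct problems with $\kappa\to0$ on which the MAP-based criteria fail, including a layered version of the diffusion problem in [1]. Thus small curvature certifies the prior-sample criteria and does not certify the MAP-based ones.

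**Related work.** Prior-averaged criteria are classical [5]. Their usual justification is asymptotic in the amount of data [6, 7], including for under-determined models [8]. Non-asymptotic bounds for the Laplace approximation, such as [9], concern one posterior at a time and assume control of the objective function around and away from its minimizer.

The closest results are non-asymptotic bounds on the EIG. Efroimovich's inequality [10, 11] gives an upper bound through the averaged Hessian. Doumbouya, Vidard, and Zahm [12] give two-sided bounds through covariance and Fisher information matrices of the data. Maio et al. [13] give a lower bound through one global linear model. All of these average a matrix before taking its log-determinant, whereas $\Psi$ averages the log-determinant itself. The difference can be arbitrarily large (Remark 3). For the covariance, weighted van Trees inequalities [14] give lower bounds by an integration by parts that we also use; the additional content of Theorem 2 is the matching upper bound. We know of no earlier two-sided, dimension-free bounds of this kind for general nonlinear maps.

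Our results are related in spirit to the variance inequalities of Houdré and Kagan [15] and to second-order Poincaré inequalities [16]. The proofs use Brendle's logarithmic Sobolev inequality on submanifolds [17] and the transport method for Sobolev inequalities [18].

Section 2 defines the criteria, and Section 3 introduces the curvature. Section 4 proves the error bounds. Section 5 establishes sharpness and the failure of the MAP-based criteria, and Section 6 concludes.

## 2. Problem statement

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius (Hilbert–Schmidt) norm of a matrix or tensor, $\|\cdot\|_1$ for the trace norm, and $h$ for differential entropy.

### 2.1. Bayesian inverse problem

As in [1], the prior and the additive noise are Gaussian. We write the parameter as $m=m_{\rm prior}+\mathcal C_{\rm prior}^{1/2}\eta$, where $\eta$ has $n\le\infty$ independent standard normal coordinates. Fix a design with $k$ sensors and multiply the data by the inverse square root of the noise covariance, which need not be diagonal. The model becomes

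$$
y=F(\eta)+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_k),
$$

with $\epsilon$ independent of $\eta$. Let $J=\nabla F$. The prior-preconditioned Gauss–Newton Hessian is $H=J^TJ$.

### 2.2. Bayesian optimal experimental design

The exact quantities are the mutual information between $\eta$ and $y$ and the expected posterior covariance,

$$
\mathrm{EIG}=h(y)-\frac k2\log(2\pi e),\qquad C=\mathbb E\operatorname{Cov}(\eta\mid y).
$$

The exact A-optimality criterion is $\operatorname{tr}(\mathcal C_{\rm prior}C)$. Its simplified version, which is to be maximized, is $\operatorname{tr}(I-C)$. Linearizing at prior samples gives

$$
\Psi=\tfrac12\,\mathbb E\log\det(I+H(\eta)),\qquad C_{\rm PS}=\mathbb E\,(I+H(\eta))^{-1}.
$$

We need the MAP-based criteria only for finite $n$. Let $\eta^*=\eta^*(y)$ be a measurable minimizer of

$$
L(\eta)=\tfrac12|y-F(\eta)|^2+\tfrac12|\eta|^2,
$$

and let $\lambda_i$ be the eigenvalues of $H(\eta^*)$. Up to factors of $1/2$, the three criteria in [1] are

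$$
\begin{gathered}
\Psi_A^{\rm MAP}=\mathbb E\sum_i\frac{\lambda_i}{1+\lambda_i},\qquad
\Psi_D^{\rm MAP}=\tfrac12\,\mathbb E\sum_i\log(1+\lambda_i),\\
\Psi_{\rm EIG}^{\rm MAP}=\Psi_D^{\rm MAP}-\tfrac12\Psi_A^{\rm MAP}+\tfrac12\,\mathbb E|\eta^*|^2.
\end{gathered}
$$

All of these approximations are exact when $F$ is affine.

## 3. Curvature of the PtO map

### 3.1. Definition and explicit bounds

We call a map *regular* if it depends on finitely many coordinates, is smooth, and is bounded together with each of its derivatives.

**Assumption 1.** The map $F$ belongs to the Gaussian Sobolev space $\mathbb D^{2,2}$, the completion of the regular maps in the norm $\big(\mathbb E[|F|^2+\|\nabla F\|^2+\|\nabla^2F\|^2]\big)^{1/2}$.

The Jacobian of $y$ with respect to $(\eta,\epsilon)$ has the polar decomposition

$$
[\,J,\ I_k\,]=SU,\qquad S=(I_k+JJ^T)^{1/2},\qquad UU^T=I_k.
$$

The first factor gives the criterion, since $\Psi=\mathbb E\log\det S$. The second factor will control its error. We define

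$$
\kappa^2=\mathbb E\|\nabla U\|^2=\mathbb E\sum_r\|\partial_{\eta_r}U\|^2,
$$

with derivatives taken by the chain rule.

**Lemma 1.** *Choose orthonormal bases in which $J$ is diagonal, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ continued by zeros. Set $s_p=(1+\sigma_p^2)^{1/2}$. The derivative $\dot U$ of $J\mapsto U$ in a direction $B$ satisfies*

$$
\|\dot U\|^2\le\sum_{p,q}\frac{4B_{pq}^2}{(s_p+s_q)^2}.
$$

*Proof.* By adding zero columns, we may assume $n\ge k$. Put $c_p=\sigma_p/s_p$. The rows of $U$ are $(c_pe_p,s_p^{-1}e_p)$. The vectors $t_q=(s_q^{-1}e_q,-c_qe_q)$, with second component zero for $q>k$, form an orthonormal basis of $\ker U$.

Differentiating the decomposition gives $S\dot U+\dot SU=[B,0]$. Hence $(\dot Ut_q)_p=B_{pq}/(s_ps_q)$. Next multiply the same identity by $U^T$ and subtract the transpose. Since $\dot UU^T$ is skew-symmetric and $\dot S$ is symmetric, we obtain

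$$
(\dot UU^T)_{pq}=\frac{c_qB_{pq}-c_pB_{qp}}{s_p+s_q}.
$$

By Cauchy–Schwarz,

$$
\|\dot U\|^2\le\sum_{p,q}\frac{(s_p^{-1}+s_q^{-1})^2+2(c_p^2+c_q^2)}{(s_p+s_q)^2}\,B_{pq}^2.
$$

The numerator is at most $4$ because $c_p^2+s_p^{-2}=1$. ∎

**Remark 1.** Lemma 1 shows that $J\mapsto U$ is $1$-Lipschitz, so $\kappa^2\le\mathbb E\|\nabla^2F\|^2<\infty$. Whenever the right-hand sides are defined, it also gives

$$
\kappa^2\le4\,\mathbb E\frac{\|\nabla^2F\|^2}{\sigma_{\min(k,n)}^2},
\qquad
\kappa^2\le4\,\mathbb E\sum_r\|(JJ^T)^{-1/2}\partial_rJ\|^2.
$$

The first bound is unchanged when the noise is rescaled. The second does not depend on the noise covariance at all.

**Remark 2.** For a discretized problem, $\kappa^2=\mathbb E\|\partial_\zeta U(\eta)\|^2$, where $\zeta$ is an independent standard normal vector. An unbiased estimate therefore requires one directional derivative of the Jacobian per prior sample, and no posterior computation.

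### 3.2. Reduction to regular maps

**Lemma 2.** *If $F_j\to F$ in $\mathbb D^{2,2}$, then the corresponding values of $\mathrm{EIG}$, $\Psi$, and $\kappa$ converge to those of $F$. The same holds for each entry of $C$ and $C_{\rm PS}$.*

*Proof.* The gradient of $J\mapsto\log\det S$ is $(I+JJ^T)^{-1}J$. It has at most $k$ nonzero singular values, each at most $1/2$. Thus

$$
|\log\det S-\log\det\hat S|\le\tfrac{\sqrt k}{2}\,\|J-\hat J\| \tag{1}
$$

for any two Jacobians, and $\Psi$ converges. The derivative of $J\mapsto U$ is continuous and bounded. Dominated convergence along almost surely convergent subsequences therefore gives the claims for $\kappa$ and $C_{\rm PS}$.

For the EIG, split $\epsilon=\epsilon_1+\epsilon_2$ into independent Gaussian parts with covariances $(1-t)I$ and $tI$. Then $y$ is the sum of $F_j+\epsilon_1$ and $F-F_j+\epsilon_2$, which are independent given $\eta$. Its information about $\eta$ is at most the sum of theirs. Using $h(F_j+\epsilon_1)\le h(F_j+\epsilon)$ and the Gaussian maximum entropy bound, we get

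$$
\mathrm{EIG}(F)\le\mathrm{EIG}(F_j)-\frac k2\log(1-t)+\frac{\mathbb E|F-F_j|^2}{2t}.
$$

The same holds with $F$ and $F_j$ exchanged. Let $j\to\infty$ and then $t\to0$.

Finally, the two joint laws of $(\eta,y)$ have Kullback–Leibler divergence $\frac12\mathbb E|F-F_j|^2$, so they converge in total variation. For bounded $f$, it follows that

$$
\mathbb E\operatorname{Var}(f(\eta)\mid y)=\inf_{|g|\le\sup|f|}\mathbb E\,(f(\eta)-g(y))^2
$$

converges. The square root of the left side is $1$-Lipschitz in $f\in L^2$, so convergence extends to linear $f$. Polarization gives the entries of $C$. ∎

The trace norm is lower semicontinuous under entrywise convergence. It therefore suffices to prove Theorems 1 and 2 for regular $F$ and finite $n$. We assume this in Section 3.3 and in those two proofs.

### 3.3. Gaussian integration by parts

Let $w=(\eta,\epsilon)\sim\mathcal N(0,I_{n+k})$ and $G(w)=F(\eta)+\epsilon$, so that $y=G(w)$ and $\nabla G=SU$. For a regular matrix field $A$ with $n+k$ columns, define the vector

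$$
\delta A=Aw-\operatorname{div}A,\qquad(\operatorname{div}A)_c=\sum_a\partial_aA_{ca}.
$$

We use two standard identities [19, Section 1.3]. For regular scalar $g$,

$$
\mathbb E[g\,\delta A]=\mathbb E[A\nabla g], \tag{2}
$$

$$
\mathbb E[(\delta A)_c(\delta A)_d]=\mathbb E(AA^T)_{cd}+\mathbb E\sum_{a,b}\partial_aA_{cb}\,\partial_bA_{da}. \tag{3}
$$

In particular,

$$
\mathbb E|\delta A|^2\le\mathbb E\|A\|^2+\mathbb E\|\nabla A\|^2. \tag{4}
$$

The matrices $P=U^TU$ and $Q=I-P$ project onto the normal and tangent spaces of the level set $\Sigma_y=G^{-1}(y)$. Let $\mathbf H$ be its mean curvature vector, with the convention $\langle\mathbf H,\nu\rangle=-\operatorname{div}_{\Sigma_y}\nu$ for normal fields $\nu$.

**Lemma 3.** *We have*

$$
\delta P=(Pw+\mathbf H)-Q\nabla\log\det S. \tag{5}
$$

*Moreover, $\mathbb E[\delta P(\delta P)^T]=\mathbb EP+K$, where $\operatorname{tr}K\le\kappa^2$ and $\|K\|_1\le2\kappa^2$.*

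*Proof.* Let $\nu_1,\dots,\nu_k$ be the rows of $U$. Then

$$
\operatorname{div}P=\sum_j(\operatorname{div}\nu_j)\nu_j+\sum_j\partial_{\nu_j}\nu_j.
$$

Its component along $\nu_i$ is

$$
\operatorname{div}\nu_i-\sum_j\langle\partial_{\nu_j}\nu_i,\nu_j\rangle=\operatorname{div}_{\Sigma_y}\nu_i=-\langle\mathbf H,\nu_i\rangle.
$$

Since $\nu_j=\sum_l(S^{-1})_{jl}\nabla G_l$, its component along a tangent vector $t$ is

$$
\sum_{l,l'}(S^{-2})_{ll'}\nabla^2G_l(\nabla G_{l'},t)=\tfrac12\operatorname{tr}\big(S^{-2}\partial_t(S^2)\big)=\partial_t\log\det S.
$$

This proves (5).

By (3), $K_{cd}=\mathbb E\sum_{a,b}\partial_aP_{cb}\,\partial_bP_{da}$. Differentiating $P^2=P$ shows that $P(\partial_aP)P=Q(\partial_aP)Q=0$. Also $P(\partial_aP)Q=U^T(\partial_aU)Q$. Hence $\|\nabla P\|^2\le2\|\nabla U\|^2$. The inequality $\|AB^T\|_1\le\|A\|\,\|B\|$ now gives $\|K\|_1\le\mathbb E\|\nabla P\|^2\le2\kappa^2$.

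For the trace, evaluate $\sum_{a,b,c}\partial_aP_{cb}\,\partial_bP_{ca}$ at a point, in an orthonormal basis of normal and tangent vectors. A term vanishes unless $a$ and $b$ are both of the type opposite to $c$. The sum is thus at most the sum of $(\partial_aP_{cb})^2$ over such triples. For each $a$, these triples cover exactly one of the two off-diagonal blocks of the symmetric matrix $\partial_aP$. The sum is therefore at most $\frac12\|\nabla P\|^2$, and $\operatorname{tr}K\le\kappa^2$. ∎

## 4. Error analysis

### 4.1. Approximation error of the expected information gain

**Theorem 1.** *Under Assumption 1,*

$$
-\frac{\kappa^2}{2}\le\Psi-\mathrm{EIG}\le\frac k2\log\Big(1+\frac{\kappa^2}{k}\Big).
$$

*In particular, $|\Psi-\mathrm{EIG}|\le\kappa^2/2$.*

The proof uses two published results. The first is Brendle's inequality [17, Corollary 2], rescaled by $\sqrt2$. Let $\Sigma$ be a compact $n$-dimensional submanifold without boundary of a Euclidean space, and let $d\mu=(2\pi)^{-n/2}e^{-|w|^2/2}\,d\mathrm{vol}$ on $\Sigma$. Every positive smooth $\phi$ satisfies

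$$
\int\phi\log\phi\,d\mu-\int\phi\,d\mu\,\log\!\int\phi\,d\mu
\le\frac12\int\Big(|\nabla^\Sigma\log\phi|^2+|\mathbf H+w^\perp|^2\Big)\phi\,d\mu, \tag{6}
$$

where $w^\perp$ is the normal part of the position vector.

The second is due to Brenier [20] and McCann [21, Theorem 4.4]. If $p$ is a positive probability density on $\mathbb R^k$ with finite second moment, there is a convex function $\varphi$ whose gradient pushes $p$ to the standard normal density $\gamma_k$. Almost everywhere,

$$
p=\gamma_k(\nabla\varphi)\det\nabla^2\varphi, \tag{7}
$$

where $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.

*Proof of Theorem 1.* Let $p$ be the density of $y$, and put $\Delta=\Psi-\mathrm{EIG}$.

*The left inequality.* The level set $\Sigma_y$ is the graph $\epsilon=y-F(\eta)$, with volume element $\det S\,d\eta$. The conditional law of $w$ given $y$ is therefore $\phi\,d\mu$ on $\Sigma_y$, where

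$$
\phi=\frac{(2\pi)^{-k/2}}{p(y)\det S}.
$$

Although $\Sigma_y$ is not compact, (6) holds for this $\phi$. To see this, let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to one near the origin. Set $f=\chi(\eta/R)\sqrt\phi$. Choose a smooth closed hypersurface $M\subset\mathbb R^{n+1}$ containing the flat disc $\{|\eta|\le2R\}\times\{0\}$. The compact manifold

$$
\{(\eta,y-F(\eta),t):(\eta,t)\in M\}
$$

agrees with $\Sigma_y\times\{0\}$ over this disc. Extend $f$ by zero and apply (6) to $f^2+\tau$, bounding the gradient term by $4|\nabla^\Sigma f|^2$. Let $\tau\to0$ and then $R\to\infty$. Dominated convergence applies because $\mu$ is finite and $\log\phi$, its gradient, and $\mathbf H$ are bounded on $\Sigma_y$.

The two terms in (5) are orthogonal, so the expression in parentheses in (6) equals $|\delta P|^2$. Averaging over $y$ and using Lemma 3 gives

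$$
\mathbb E\log\phi\le\tfrac12\,\mathbb E|\delta P|^2\le\tfrac12(k+\kappa^2).
$$

The left side is $h(y)-\frac k2\log(2\pi)-\Psi=\frac k2-\Delta$. Hence $\Delta\ge-\kappa^2/2$.

*The right inequality.* Let $z=\nabla\varphi(y)\sim\mathcal N(0,I_k)$. Taking logarithms and expectations in (7) gives $\mathbb E\log\det\nabla^2\varphi(y)=-\mathrm{EIG}$. Thus

$$
\Delta=\mathbb E\log\det\big(S\nabla^2\varphi(y)\big).
$$

A product of two positive definite matrices has positive eigenvalues. Jensen's inequality and the arithmetic–geometric mean inequality therefore yield

$$
ke^{\Delta/k}\le\mathbb E\operatorname{tr}\big(S\nabla^2\varphi(y)\big).
$$

For a smooth compactly supported vector field $v$ on $\mathbb R^k$, identity (2) and $\nabla G\,U^T=S$ give

$$
\mathbb E[v(y)\cdot\delta U]=\mathbb E\operatorname{tr}\big(S\nabla v(y)\big).
$$

Take $v=\chi_R\nabla\varphi_\tau$, where $\varphi_\tau$ is a mollification of $\varphi$ and $\chi_R$ is a cutoff as above at scale $R$. As $\tau\to0$, the gradients $\nabla\varphi_\tau$ converge almost everywhere and are locally uniformly bounded. The positive semidefinite matrices $\nabla^2\varphi_\tau$ converge almost everywhere to $\nabla^2\varphi$. By Fatou's lemma,

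$$
\mathbb E\big[\chi_R\operatorname{tr}(S\nabla^2\varphi)\big]\le\mathbb E[\chi_R\,z\cdot\delta U]-\mathbb E[z\cdot S\nabla\chi_R].
$$

The last term is $O(1/R)$. Letting $R\to\infty$ and using Cauchy–Schwarz and (4), we conclude that

$$
ke^{\Delta/k}\le\mathbb E[z\cdot\delta U]\le\sqrt{k(k+\kappa^2)}. \tag{8}
$$

This is the right inequality. ∎

**Remark 3.** Bounds that average before taking the logarithm are not controlled by $\kappa$. Let $n=k=1$ and $F=a\sinh(b\eta)$ with $a,b>0$. Then $|U'|=|F''|/(1+F'^2)\le1/a$, so $\Psi$ has error at most $1/(2a^2)$ for every $b$. As $b\to\infty$ with $a$ fixed,

$$
\Psi=b\,\mathbb E|\eta|+O(\log b),\qquad \operatorname{Var}F=\tfrac{a^2}{2}(e^{2b^2}-1),\qquad \mathbb EF'=ab\,e^{b^2/2}.
$$

The upper bounds $\frac12\log\operatorname{Var}y$ and $\frac12\log(1+\mathbb EH)$ on the EIG are thus at least $b^2-O(1)$. The linear lower bound $-\frac12\log(1-\operatorname{corr}(\eta,y)^2)$ tends to zero.

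### 4.2. Approximation error of the posterior covariance

**Theorem 2.** *Under Assumption 1,*

$$
\|C-C_{\rm PS}\|_1\le11\kappa^2.
$$

Consequently, prior samples give the simplified A-optimality criterion to within $11\kappa^2$. They give the expected total posterior variance of $m$ to within $11\|\mathcal C_{\rm prior}\|_{\rm op}\kappa^2$. The proof combines both halves of Theorem 1 to show that the transported data $z$ are nearly linear in $w$.

*Proof.* By (8) and the left inequality of Theorem 1,

$$
\mathbb E[z\cdot\delta U]\ge k+\Delta\ge k-\kappa^2/2.
$$

Together with (4), this gives $\mathbb E|z-\delta U|^2\le2\kappa^2$. Let $\bar U=\mathbb EU$. Applying (4) to $U-\bar U$ and using the Gaussian Poincaré inequality gives $\mathbb E|\delta U-\bar Uw|^2\le2\kappa^2$. Hence

$$
\mathbb E|z-\bar Uw|^2\le8\kappa^2.
$$

Let $\bar w=\mathbb E[w\mid y]$ and $M=\mathbb E[\bar w\bar w^T]$. The components of $z$ are orthonormal functions of $y$. Bessel's inequality therefore gives

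$$
\operatorname{tr}M\ge\|\mathbb E[zw^T]\|^2=k-\min_A\mathbb E|z-Aw|^2\ge k-8\kappa^2, \tag{9}
$$

where the minimum is over constant matrices.

Since $Q\nabla G^T=0$, identity (2) shows that $\mathbb E[\delta Q\mid y]=0$. As $w=\delta P+\delta Q$, we have $\bar w=\mathbb E[\delta P\mid y]$. Put $\rho=\delta P-\bar w$. By Lemma 3,

$$
M+\mathbb E[\rho\rho^T]=\mathbb EP+K.
$$

Taking traces and using (9) gives $\mathbb E|\rho|^2\le9\kappa^2$. Therefore

$$
\|\mathbb EP-M\|_1\le\mathbb E|\rho|^2+\|K\|_1\le11\kappa^2.
$$

The parameter block of $P$ is $J^T(I+JJ^T)^{-1}J=I-(I+H)^{-1}$. The parameter block of $M$ is $I-C$. So $C-C_{\rm PS}$ is a diagonal block of $\mathbb EP-M$, and its trace norm is no larger. ∎

### 4.3. Approximation error with DINO and the swapping greedy algorithm

The prior-sample criteria evaluate the Jacobian under the same distribution on which DINO is trained. A mean-square error bound is therefore enough to compare a surrogate with the exact criteria. We now display the dependence on the design $\xi$ and treat all expectations as exact.

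**Corollary 1.** *Suppose that Assumption 1 holds and that a surrogate Jacobian satisfies $\mathbb E\|J_\xi-\hat J_\xi\|^2\le\varepsilon^2$ for every design of $k$ sensors. Compute $\hat\Psi$ and $\hat C_{\rm PS}$ from $\hat J$. Then*

$$
|\hat\Psi(\xi)-\mathrm{EIG}(\xi)|\le\tfrac12\big(\kappa_\xi^2+\sqrt k\,\varepsilon\big),
\qquad
\|\hat C_{\rm PS}(\xi)-C(\xi)\|_1\le11\kappa_\xi^2+2\sqrt k\,\varepsilon.
$$

*Suppose also that the noise is independent across sensors and that $\hat J_\xi$ consists of the selected rows of one matrix $\hat J$. Obtain $\hat\xi$ by greedy maximization of $\hat\Psi$, followed by any swaps that do not decrease $\hat\Psi$. If $\xi^*$ maximizes the exact EIG, then*

$$
\mathrm{EIG}(\hat\xi)\ge(1-e^{-1})\,\mathrm{EIG}(\xi^*)-\tfrac12\big(\kappa_{\hat\xi}^2+\kappa_{\xi^*}^2\big)-\sqrt k\,\varepsilon.
$$

*Proof.* The first bound follows from Theorem 1 and (1). The second follows from Theorem 2 and

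$$
\|U^TU-\hat U^T\hat U\|_1\le2\sqrt k\,\|U-\hat U\|\le2\sqrt k\,\|J-\hat J\|.
$$

The set function $\xi\mapsto\log\det(I+\hat J_\xi^T\hat J_\xi)$ is monotone and submodular and vanishes at the empty design. The same then holds for $\hat\Psi$. The greedy theorem [22] gives $\hat\Psi(\hat\xi)\ge(1-e^{-1})\hat\Psi(\xi^*)$. Apply the first bound to both designs. ∎

## 5. Test problems

We first show that Theorem 1 is sharp and then turn to the MAP-based criteria. For one sensor, $U=v/|v|$, where $v$ is any positive, possibly $\eta$-dependent, multiple of $(\nabla F,1)$. Thus

$$
\|\nabla U\|\le\|\nabla v\|/|v|. \tag{10}
$$

We also use the maximum entropy bound $\mathrm{EIG}\le\frac12\log(1+\operatorname{Var}F)$.

### 5.1. Sharpness of the error bounds

**Proposition 1.** *(a) There are maps with $\kappa\to0$ and $(\mathrm{EIG}-\Psi)/\kappa^2\to1/2$.*

*(b) For every $k$ and every integer $q\ge2$, there are maps with $\kappa^2\to k(q-1)$ and $\Psi-\mathrm{EIG}\to\frac k2\log q$.*

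*Proof.* (a) Take $F=a\eta_1e^{\tau\eta_2}$ with $a=\tau^{-2}$ and $\tau\to0$. Use $v=(1,\tau\eta_1,a^{-1}e^{-\tau\eta_2})$. Then

$$
\kappa^2\le\tau^2+O(\tau^4),\qquad\Psi=\log a+\mathbb E\log|v|\le\log a+\tfrac12\tau^2+O(\tau^4).
$$

Since $h(y)\ge h(F)$ and $h(F\mid\eta_2)=h(\epsilon)+\log a$, the EIG is at least $\log a$ plus the mutual information between $\eta_2$ and $F$. That information is at least $-\frac12\log(1-\varrho^2)$, where $\varrho=\operatorname{corr}(\eta_2,F^2)$. A direct calculation gives

$$
\varrho^2=\frac{4\tau^2}{3e^{4\tau^2}-1}=2\tau^2+O(\tau^4).
$$

Hence $\mathrm{EIG}-\Psi\ge\frac12\tau^2-O(\tau^4)$. Theorem 1 supplies the matching upper bound on the ratio.

(b) First let $k=1$. Let $\psi_q$ be the Hermite polynomial of degree $q$ with unit variance, and take $F=an^{-1/2}\sum_{i=1}^n\psi_q(\eta_i)$. As $n\to\infty$, the law of large numbers gives $|\nabla F|^2\to qa^2$ and $\|\nabla^2F\|^2\to q(q-1)a^2$ in $L^1$. By (10) and the maximum entropy bound,

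$$
\limsup\kappa^2\le q-1,\qquad\liminf(\Psi-\mathrm{EIG})\ge\tfrac12\log\frac{1+qa^2}{1+a^2}.
$$

Let $a\to\infty$ along a diagonal sequence. Theorem 1 then forces both stated limits. For general $k$, take $k$ copies on disjoint coordinates, under which $\Psi$, $\mathrm{EIG}$, and $\kappa^2$ are additive. ∎

### 5.2. A sensor selection problem

**Theorem 3.** *Let $k=1$.*

*(a) For every $a\ge3$, there is a sequence of problems with two candidate sensors and the following properties. The first sensor has $\kappa\to0$, $\mathrm{EIG}\to0$, and $\operatorname{tr}(I-C)\to0$. The second is linear and has $\mathrm{EIG}=\frac12\log(1+a^2/4)$. All three MAP-based criteria strictly prefer the first sensor.*

*(b) In dimension $n=2$, there are maps with $0<\kappa\to0$ and*

$$
\Psi_D^{\rm MAP}-\mathrm{EIG}\ge\Psi_{\rm EIG}^{\rm MAP}-\mathrm{EIG}\ge\kappa/15.
$$

*In both cases, for every $y$, the objective $L$ has exactly one stationary point, and $\nabla^2L\succeq I$ there.*

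*Proof.* Write $\eta=(x,u)\in\mathbb R\times\mathbb R^d$. For $b>0$, take

$$
F(x,u)=x\,g(u),\qquad g(u)=a\exp\Big(-\frac{b|u|^2}{2d}\Big).
$$

Apply (10) with $v=(1,-bxu/d,1/g)$. Since $|v|\ge\max(1,1/g)$,

$$
\kappa^2\le\frac{b^2}{d^2}\,\mathbb E\big[2|u|^2+dx^2\big]=\frac{3b^2}{d}.
$$

The stationarity conditions for $L$ are $x=(y-F)g$ and $u=-(b/d)x^2u$. Their only solution is $u^*=0$, $x^*=ay/(1+a^2)$. The Hessian there is block diagonal, with blocks $1+a^2$ and $(1+b(x^*)^2/d)I_d$.

The only nonzero eigenvalue of $H(\eta^*)$ is $a^2$. With $V=\operatorname{Var}F=a^2(1+2b/d)^{-d/2}$, we obtain

$$
\begin{gathered}
\Psi_A^{\rm MAP}=\frac{a^2}{1+a^2},\qquad\Psi_D^{\rm MAP}=\tfrac12\log(1+a^2),\\
\Psi_{\rm EIG}^{\rm MAP}=\tfrac12\log(1+a^2)-\frac{a^2(a^2-V)}{2(1+a^2)^2}.
\end{gathered}
$$

(a) Take $b=d^{1/4}$ and let $d\to\infty$. Then $\kappa\to0$ and $V\to0$, so $\mathrm{EIG}\to0$. By Theorem 2,

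$$
\operatorname{tr}(I-C)\le\mathbb E|\nabla F|^2+11\kappa^2\le V+\frac{a^2b^2}{d}+11\kappa^2\to0.
$$

Let the second sensor measure $ax/2$. Its simplified A-optimality criterion is $a^2/(4+a^2)$, and its other two criteria equal $\frac12\log(1+a^2/4)$. The first sensor clearly has the larger values of $\Psi_A^{\rm MAP}$ and $\Psi_D^{\rm MAP}$. It also has the larger $\Psi_{\rm EIG}^{\rm MAP}$, because its correction term is less than $1/2$ and $(1+a^2)/(1+a^2/4)>e$ for $a\ge3$.

(b) Take $a=d=1$ and let $b\to0$. Then

$$
\Psi_{\rm EIG}^{\rm MAP}=\tfrac12\log2-\frac{1-V}{8},\qquad
\mathrm{EIG}\le\tfrac12\log(1+V)\le\tfrac12\log2-\frac{1-V}{4}.
$$

The difference is at least $(1-V)/8=b/8+O(b^2)$, while $0<\kappa\le\sqrt3\,b$. ∎

**Remark 4.** In (a), the MAP point always has $u=0$, whereas prior samples have $|u|^2\approx d$. The sensor is sensitive at the former and almost blind at the latter. Moreover, $\mathbb E[F^2+|\nabla F|^2]\to0$, so the zero map becomes an arbitrarily accurate surrogate on prior samples, although its MAP-based criteria all vanish. Accuracy near the MAP points, which the error analysis in [1] assumes, thus does not follow from accuracy under the prior.

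### 5.3. A layered diffusion problem

Consider $-\nabla\cdot(e^m\nabla u)=0$ in the unit square, with $u=1$ on the top, $u=0$ on the bottom, and no flow through the sides, as in [1]. Divide the square into $d$ equal vertical strips. On strip $i$, let $m=\tau\eta_0+\eta_i$, where $\tau=d^{-1/4}$. The pressure then equals the vertical coordinate. Measuring the total flow rate with noise of standard deviation $\tau$ gives

$$
F(\eta)=\tau^{-1}e^{\tau\eta_0}\,\frac1d\sum_{i=1}^de^{\eta_i}.
$$

**Proposition 2.** *As $d\to\infty$, we have $|\Psi-\mathrm{EIG}|=O(d^{-1/2})$ and $\mathrm{EIG}\to\frac12\log(1+e)$, whereas $\Psi_{\rm EIG}^{\rm MAP}\to\infty$.*

*Proof.* Differentiating twice gives

$$
\kappa^2\le\mathbb E\|\nabla^2F\|^2=O\big(\tau^2+d^{-1}+\tau^{-2}d^{-1}\big)=O(d^{-1/2}).
$$

We have $\partial_0F=\tau F\to\sqrt e$ in $L^2$, and $\mathbb E\sum_{i\ge1}(\partial_iF)^2\to0$. Hence $\Psi\to\frac12\log(1+e)$, and Theorem 1 gives the first two claims.

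Fix $R$. Uniformly on $\{|\eta|\le R\}$, we have $\tau F(\eta)\to1$. Stationarity of $L$ in $\eta_0$ reads

$$
\tau y=\tau F(\eta^*)+\frac{\tau\eta_0^*}{\tau F(\eta^*)}.
$$

So $|\eta^*|\le R$ forces $\tau y=1+o(1)$. But $\tau y\to\sqrt e$ in probability, and therefore $\mathbb P(|\eta^*|\le R)\to0$. Since $\log(1+\lambda)\ge\lambda/(1+\lambda)$, we conclude that $\Psi_{\rm EIG}^{\rm MAP}\ge\frac12\mathbb E|\eta^*|^2\to\infty$. ∎

## 6. Conclusion

We have shown that linearizing at prior samples recovers the exact EIG and the exact expected posterior covariance to second order in one curvature, with universal constants. For the EIG, both sides of the estimate are sharp. Linearizing at MAP points can incur a first-order error in two dimensions and an unbounded error in high dimensions, even as that curvature vanishes.

These results do not say that prior samples are more accurate on every problem. The bounds are informative when $\kappa$ is moderate, and we have not evaluated $\kappa$ for the numerical examples in [1]. The optimal constant in Theorem 2 remains open.
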